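# The Brier Score Is Nearly Decision-Aligned for Calibrated Models When Few Actions Pool Many Independent Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision-aligned evaluation interprets an uncertainty metric as a prior over downstream decisions. On this view, the flat prior of the Brier score is one arbitrary choice among many. We show that a large class of decisions produces the flat prior by itself. Consider choosing one of $m$ actions whose payoffs are linear in $n$ i.i.d. labels in $[0,1]$, with at most one unit at stake per label. Among calibrated models, selecting by Brier score loses $O(\log^2 m)$ expected utility on *every* such decision, however large $n$ is. If the predictions have densities within a fixed factor of log-concave densities, the loss is $O(\log m)$, which is optimal. In that case only the calibration intercept and slope need to be correct. In both settings, every metric that does not respect the Brier order has worst-case loss $\Theta(\sqrt{n\log m})$ for large $n$ and $m\le 2^n$. This includes the negative log-likelihood and the prior-weighted utilities for binary decisions with non-uniform priors. For calibrated multiclass models, a matrix of Brier scores plays the same role, and a weaker guarantee holds for non-additive payoffs.

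## 1 Introduction

A benchmark for uncertainty quantification (UQ) has to rank models before it is known what they will be used for. Schneider et al. [1] address this difficulty through *decision-alignment*: a metric should order models as expected utility does, under some prior over decision problems. They classify the implicit priors of the negative log-likelihood (NLL) and the Brier score (BS) as pathological, and they propose *prior-weighted utility (PWU)* metrics with elicited priors. They also observe that rankings often survive a misspecified prior.

This raises a basic question: **when can one metric serve all decisions in a family, so that no prior has to be elicited?** If each instance receives its own action, no metric can, because utility curves cross. Many decisions, however, condense a large pool of predictions into a single choice. A lender buys one of several loan portfolios, or a health service adopts one of several programs. Such decisions are generally non-separable, like the top-$k$ problems for which [1] found none of the standard metrics to be aligned.

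We show that **for these decisions, the Brier order is the only order on calibrated models whose regret stays bounded as the pool grows**. Throughout, instances are i.i.d. and the stake on each label is bounded. Our contributions are as follows:

1. We prove that a decision with additive payoffs and $m$ actions induces a prior over cost ratios that is flat up to a total error of $O(\log m)$, provided the predictions have a regular density (Section 3.2).
2. We show that selecting by BS loses $O(\log m)$ among regular, linearly calibrated models, and $O(\log^2 m)$ among all calibrated models (Section 3.3).
3. We show that every metric that violates the Brier order on these classes loses $\Theta(\sqrt{n\log m})$ for large $n$ and $m\le2^n$. We also show that a loss of order $\log m$ is unavoidable (Section 3.4).
4. For calibrated classifiers, we extend the analysis to any number of classes and to non-additive payoffs (Section 4).

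**Table 1.** Worst-case utility lost by selecting the model with the lower BS, for $n$ instances and $m$ actions. The quantity $\Lambda=O(\log^2m)$ is defined in (1). In each row, a metric that violates the Brier order loses $\Omega(\sqrt{n\log m})$ for large $n$ and $m\le 2^n$.

| Models | Payoffs | Regret of the BS |
|---|---|---|
| linearly calibrated, $\kappa$-regular | additive | $O(\kappa^{-4}\log m)$ |
| calibrated | additive | $O(\Lambda)$ |
| linearly calibrated, variance $\ge v$ | additive | $O(\Lambda+v^{-1/4}\Lambda^{1/2}(n\log m)^{1/4})$ |
| calibrated, binary labels | bounded differences | $O(n^{1/3}(\log m)^{2/3})$ |

## 2 Related work

We discuss the closest results here and delimit our setting in Appendix A.

**Scoring rules & decisions.** Binary proper scoring rules are mixtures of threshold decisions, and the BS is the uniform mixture [2–4]. This representation underlies [1] and recent comparisons of threshold weights [5]. In these works, uniformity is an assumption about the user's costs. We derive approximate uniformity for each individual pooled decision. Selten [6] characterizes the BS by axioms on the score, whereas our characterization uses downstream utility.

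**Comparing models on all decisions.** Among calibrated models, dominance on all decisions is the Blackwell order, which is only partial [7, 8]. Feng et al. [9] quantify the gap between two possibly miscalibrated models. Decision calibration [10] bounds the number of actions *per instance*, while we bound it for the whole pool. Linear calibration is the classical condition of Mincer and Zarnowitz [11]. The closest conceptual precursor is Grinold's law of active management [12], which values forecasts in mean–variance investing by their correlation with returns times the square root of the number of bets. Our guarantees hold uniformly over payoff matrices and come with a converse.

**Invariance principles.** Expected maxima of independent sums are known to depend mainly on two moments. In our normalization, the errors obtained by Talagrand [13], Chatterjee [14] and Sharma [15] grow like $n^{1/4}$ or $n^{1/3}$. Our result for non-additive payoffs directly adapts the argument of [14]. Recent central limit theorems over rectangles reach nearly root-$n$ rates without covariance restrictions [16, 17], and Prékopa's theorem also appears in that literature [18]. Our Lemma B.3 is a tool in this spirit, proved here with a randomized replacement related to [19].

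Comparing expected maxima controls the utility that a model *anticipates*. For a miscalibrated model, we must also control the utility it *realizes*. General bounds on selection bias [20] allow these to differ by $\sqrt{n\log m}$. Corollary 3.6 reduces the difference to $O(\log m)$ for regular, linearly calibrated models.

## 3 Ranking regret of UQ metrics

### 3.1 Pooled decisions

Labels $y$ and predictions $f$ take values in $[0,1]$. This covers binary classification and mean prediction in bounded regression. A *model* is identified with the joint law of $(f,y)$, and a *metric* $M$ is any real functional of that law, with smaller values preferred. For example, $\mathrm{BS}(f)=\mathbb E(y-f)^2$. Models that we compare always share the same label law, whose mean is $\mu$.

A pool $(\boldsymbol f,\boldsymbol y)$ consists of $n$ i.i.d. copies of $(f,y)$. We assume $m\ge2$, use natural logarithms, and write $C$ for absolute constants that may change from line to line.

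**Definition 3.1 (Pooled decision).** An $(n,m)$-*pooled decision* $D$ has at most $m$ actions $a$, with additive payoffs
$$u(a,\boldsymbol y)=b_a+\sum_{i=1}^nA_{ai}y_i,\qquad b_a\in\mathbb R,\quad |A_{ai}|\le1 .$$
The Bayes act $a^*(\boldsymbol f)$ is the maximizer of $u(\cdot,\boldsymbol f)$ with the smallest index. The *realized* and *anticipated* utilities are
$$U_D(f)=\mathbb E\,u(a^*(\boldsymbol f),\boldsymbol y),\qquad V_D(f)=\mathbb E\max_a u(a,\boldsymbol f).$$

**Definition 3.2 (Ranking regret).** For a class $\mathcal C$ of models, the *ranking regret* of $M$ is
$$\mathrm{Reg}_M(\mathcal C;n,m)=\sup\{U_D(g)-U_D(f)\;:\;f,g\in\mathcal C,\ M(f)\le M(g),\ D\text{ is }(n,m)\text{-pooled}\}.$$
We say that $M$ *respects the Brier order* on $\mathcal C$ if $M(f)\le M(g)$ implies $\mathrm{BS}(f)\le\mathrm{BS}(g)$ for $f,g\in\mathcal C$.

**Remark 3.3 (On the relation to decision-alignment).** The criterion of [1] requires exact agreement for every label vector, under *one* prior. Ranking regret measures agreement in expectation, on *each* decision. A regret bound therefore holds under all probability priors over pooled decisions at once.

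**Definition 3.4 (Calibration & regularity).** A model is *calibrated* if $\mathbb E[y\mid f]=f$. It is *linearly calibrated* if $\mathbb E[y-f]=\mathbb E[(y-f)f]=0$. For $\kappa\in(0,1]$, a real random variable is $\kappa$-*regular* if it has a density between $\kappa\nu$ and $\nu/\kappa$ for some log-concave probability density $\nu$. A model is $\kappa$-regular if its prediction is.

Calibration implies linear calibration, which in turn gives $\mathrm{BS}(f)=\operatorname{Var}y-\operatorname{Var}f$. Truncated Gaussian laws and Beta laws with both parameters at least one are $1$-regular. Any density that is bounded above and away from zero on its supporting interval is $\kappa$-regular for some $\kappa$.

### 3.2 The implicit prior of a pooled decision

Let $\psi_i(c)=\mathbb E[A_{a^*i}\mid f_i=c]$ be the expected stake on instance $i$ when its prediction is set to $c$. Define $\varphi_i(c)=\mathbb E[\max_au(a,\boldsymbol f)\mid f_i=c]$ in the same way. Then $\varphi_i$ is convex with subgradient $\psi_i$.

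If the other predictions are calibrated, reporting $c$ for an instance with label $y$ yields expected payoff $\varphi_i(c)+(y-c)\psi_i(c)$. This is Savage's form of a proper score, and its prior over cost ratios is the measure $\mathrm d\psi_i$ [2, 3]. The prior is flat exactly when $\psi_i$ is affine. We show that this is nearly the case.

**Theorem 3.5 (Implicit priors are nearly flat).** *Let $X_1,\dots,X_n$ be i.i.d. and $\kappa$-regular. For an $(n,m)$-pooled decision, put $a^*=a^*(\boldsymbol X)$ and $\psi_i(x)=\mathbb E[A_{a^*i}\mid X_i=x]$. There are affine functions $\ell_i$ such that*
$$\sum_{i=1}^n\mathbb E\,|\psi_i(X_i)-\ell_i(X_i)|\le C\kappa^{-2}\log m .$$

*Proof sketch.* Each action is optimal on a convex set. For log-concave inputs, its probability is therefore log-concave in $X_i$. These probabilities sum to one, which forces them to be affine up to an error proportional to the mutual information between $X_i$ and $a^*$. The mutual informations sum to at most $\log m$. Appendix B.2 gives the details. ∎

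The error is *linear* in the information. Pinsker's inequality would only give its square root, and hence a total of $\sqrt{n\log m}$.

**Corollary 3.6 (Uncorrelated errors are nearly invisible).** *In the setting of Theorem 3.5, let $(X_i,\zeta_i)$ be i.i.d. pairs with $|\zeta_i|\le2$ and $\mathbb E\zeta_i=\mathbb E\zeta_iX_i=0$. Then*
$$\Big|\mathbb E\sum_iA_{a^*i}\zeta_i\Big|\le C\kappa^{-2}\log m .$$

*Proof.* By independence across instances, $\mathbb E A_{a^*i}\zeta_i=\mathbb E\psi_i(X_i)\zeta_i$. By the two moment conditions, this equals $\mathbb E(\psi_i-\ell_i)(X_i)\zeta_i$. Sum over $i$. ∎

### 3.3 Ranking by the Brier score

Define
$$\Lambda=\Lambda(n,m)=\log m\cdot\log\Big(e+\min\Big\{m,\frac n{\log m}\Big\}\Big).\tag{1}$$
Then $\Lambda\le C\log^2m$ for all $n$. Also, $\Lambda=o(\sqrt{n\log m})$ whenever $\log m=o(n)$.

**Theorem 3.7 (Alignment without a prior).** *Let $f,g$ be linearly calibrated with $\mathrm{BS}(f)\le\mathrm{BS}(g)$, and let $D$ be any $(n,m)$-pooled decision.*

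*(I) If both models are $\kappa$-regular, then $U_D(g)-U_D(f)\le C\kappa^{-4}\log m$.*

*(II) If both models are calibrated, then $U_D(g)-U_D(f)\le C\Lambda$.*

*(III) If both predictions have variance at least $v>0$, then*
$$U_D(g)-U_D(f)\le C\big(\Lambda+v^{-1/4}\Lambda^{1/2}(n\log m)^{1/4}\big).$$

*Proof sketch.* For (I), we use Corollary 3.6 twice. With $\zeta=y-f$, it shows that realized and anticipated utility nearly agree. We then rotate one model into the other at constant variance and take $\zeta$ to be the velocity of the rotation. For (II) and (III), we create log-concavity by replacing a random subset of the instances with uniform variables, and we compare both models with Gaussian ones. Appendices B.3–B.5 give the details. ∎

**Remark 3.8 (On the role of calibration error).** Part (I) places no restriction on the expected calibration error (ECE). Let
$$P(x)=20x^3-30x^2+12x-1$$
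be the shifted Legendre polynomial. On $[0,1]$, it satisfies $|P|\le1$ and is orthogonal to all quadratics. Take a binary label and a uniform prediction with $\mathbb E[y\mid f]=f-P(f)/4$. This model is linearly calibrated and has an unbinned ECE above $0.08$. Yet on every pooled decision, its utility is within $C\log m$ of that of the perfectly calibrated model with uniform predictions.

Enforcing linear calibration is itself nearly harmless.

**Corollary 3.9 (Linear recalibration).** *Let $g$ be any $\kappa$-regular model. Suppose that the least-squares fit $g^\flat=\alpha+\beta g$ of $y$ on $g$ takes values in $[0,1]$. Then $U_D(g^\flat)\ge U_D(g)-C\kappa^{-2}\log m$ for every $(n,m)$-pooled decision $D$.*

*Proof.* Corollary 3.6 with $X=g$ and $\zeta=y-g^\flat$ gives
$$U_D(g)\le\mathbb E\,u(a^*(\boldsymbol g),\boldsymbol g^\flat)+C\kappa^{-2}\log m\le V_D(g^\flat)+C\kappa^{-2}\log m .$$
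If $\beta\neq0$, the same corollary with $X=g^\flat$ bounds $V_D(g^\flat)-U_D(g^\flat)$. If $\beta=0$, this difference is zero. ∎

### 3.4 Ranking by other metrics

A strict difference in BS can be worth far more than the errors in Theorem 3.7.

**Proposition 3.10 (Value of a Brier gap).** *For linearly calibrated $f,g$, every $(n,m)$-pooled decision satisfies $U_D(g)-U_D(f)\le3\sqrt{n\log m}$. If $\mathrm{BS}(g)<\mathrm{BS}(f)$, there are $c,n_0>0$, depending on the two models, with the following property. For all $n\ge n_0$ and $2\le m\le2^n$, some $(n,m)$-pooled decision has*
$$U_D(g)-U_D(f)\ge c\sqrt{n\log m}.$$

*Proof sketch.* Split the pool into about $\log_2m$ bundles, each of which can be bought at its mean value, and apply the central limit theorem. Appendix B.6 gives the details. ∎

Together, these results characterize the metrics with bounded regret.

**Theorem 3.11 (Dichotomy).** *Let $M$ be any metric. Let $\mathcal C$ be either (I) a class of $\kappa$-regular, linearly calibrated models or (II) a class of calibrated models.*

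*(a) If $M$ respects the Brier order on $\mathcal C$, then for all $n$ its ranking regret is at most $C\kappa^{-4}\log m$ in case (I) and $C\Lambda$ in case (II).*

*(b) Otherwise, there are $c,n_0>0$, depending on $M$ and $\mathcal C$, such that*
$$c\sqrt{n\log m}\le\mathrm{Reg}_M(\mathcal C;n,m)\le3\sqrt{n\log m}\qquad\text{for all }n\ge n_0,\ 2\le m\le2^n .$$

*Proof.* Part (a) follows from Theorem 3.7. In (b), there are $f,g\in\mathcal C$ with $M(f)\le M(g)$ and $\mathrm{BS}(g)<\mathrm{BS}(f)$, so Proposition 3.10 applies. ∎

On these classes, **the ranking regret is bounded in $n$ if and only if the metric respects the Brier order**, already for two actions.

Many common metrics fail this test on a very small class. Let $\mathcal C_0$ consist of the calibrated binary models with $\mu=\frac12$ whose prediction density on $[0,1]$ takes values in $[\frac12,\frac32]$. These models are $\frac12$-regular, so they fit both cases of Theorem 3.11.

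**Proposition 3.12 (Common metrics).** *The population versions of the following metrics do not respect the Brier order on $\mathcal C_0$:*

*(a) the PWU for binary decisions under any prior $\pi$ on $(0,1)$ with $\int c(1-c)\,\pi(\mathrm dc)<\infty$ that is not a positive multiple of Lebesgue measure, including the NLL and accuracy;*

*(b) the top-$k$ PWU under any finite prior on the selected fraction, the area under the ROC curve (AUROC), and the ECE.*

**Proposition 3.13 (No metric beats $\log m$).** *There is an absolute constant $c>0$ such that $\mathrm{Reg}_M(\mathcal C_0;n,m)\ge c\log m$ for every metric $M$ and all $2\le m\le2^n$.*

*Proof sketch.* Both statements follow by perturbing the uniform prediction density. Appendix B.7 gives the details. ∎

For fixed $\kappa\le\frac12$ and $m\le2^n$, the BS thus attains the optimal regret $\Theta(\log m)$ on the class of all $\kappa$-regular, linearly calibrated models. On this class, and on the class of all calibrated models, its regret is $o(\sqrt{n\log m})$ exactly when $\log m=o(n)$.

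## 4 Multiclass labels and non-additive payoffs

Now let $y$ be a one-hot label with $K\ge2$ classes, and let $f$ be a probability vector. A payoff $u(a,\boldsymbol y)$ has *bounded differences* if changing one label changes it by at most one. It is *additive* if it has the form $b_a+\sum_i\langle A_{ai},y_i\rangle$. The Bayes act maximizes the expected payoff under the product of the predicted distributions.

We define the *Brier matrix*
$$\mathbf B(f)=\mathbb E(y-f)(y-f)^\top .$$
Its trace is the multiclass BS. For calibrated models, it equals $\operatorname{Cov}y-\operatorname{Cov}f$. We write $\preceq$ for the positive semidefinite order.

**Theorem 4.1 (The Brier matrix orders calibrated classifiers).** *Let $f,g$ be calibrated, and consider decisions $D$ with $n$ instances, at most $m$ actions and bounded differences.*

*(I) If $\mathbf B(f)\preceq\mathbf B(g)$, then $U_D(g)-U_D(f)\le C\Lambda$ for every additive $D$. The constant does not depend on $K$.*

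*(II) If $\mathbf B(f)\preceq\mathbf B(g)$, then $U_D(g)-U_D(f)\le2n^{1/3}(\log m)^{2/3}$ for every $D$.*

*(III) If $\mathbf B(f)\not\preceq\mathbf B(g)$, there are $c,n_0>0$ such that, for all $n\ge n_0$ and $2\le m\le2^n$, some additive $D$ has $U_D(g)-U_D(f)\ge c\sqrt{n\log m}$.*

*Proof sketch.* Part (I) is proved like Theorem 3.7(II). For (II), expected payoffs are affine in each prediction, so Lindeberg's method applies. Part (III) reduces to Proposition 3.10. Appendix B.8 gives the details. ∎

**Corollary 4.2.** *For $K\ge3$, every scalar metric has ranking regret $\Omega(\sqrt{n\log m})$ on the calibrated $K$-class models, for large $n$ and $2\le m\le2^n$.*

*Proof.* Take a uniform label. Let $f$ be the posterior after learning whether the class is 1, and let $g$ be the posterior after learning whether it is 2. Their covariances have rank one, with the non-parallel directions $e_1-\mu$ and $e_2-\mu$. The Brier matrices are thus incomparable, and Theorem 4.1(III) applies whichever model the metric selects. ∎

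## 5 Conclusion

For calibrated models and independent instances, the need for a prior depends on how many bits a decision extracts from the predictions. With a constant number of bits per instance, every metric has worst-case regret linear in $n$, so eliciting the decision context as in [1] remains important. With $o(1)$ bits per instance, the BS has negligible regret compared with any metric that violates its order. This supports reporting the BS after linear recalibration alongside PWU metrics. For calibrated multiclass models, the corresponding report is the Brier matrix, which no scalar metric can replace.

## A Scope of the paper

Our results concern population metrics and expected utilities. Instances are i.i.d., and payoffs are fixed before the features are drawn. We do not cover correlated labels or stakes that depend on the features. The constants are not optimized, and we report no experiments.

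The bounds are informative when utility differences can greatly exceed $\log m$. This excludes separate decisions for each instance. It also excludes selecting a few individual instances, where $m=\binom nk$ but only $k$ units are at stake. Our results are therefore consistent with the negative top-$k$ results of [1].

Among the bounds in Table 1, we prove optimality only for the dependence on $m$ in the first row. The second row is within a logarithmic factor of our lower bound. We do not claim that the powers of $n$ in the last two rows are necessary.

## B Omitted proofs

For $z\in\mathbb R^m$, let $\Phi(z)=\max_az_a$, and let $\mathsf a(z)$ be the smallest maximizing index. Each set $\{z:\mathsf a(z)=a\}$ is convex. Along a smooth curve $z(t)$, the function $\Phi(z(t))$ is locally Lipschitz, with derivative $\dot z_{\mathsf a(z(t))}(t)$ for almost every $t$.

For probability vectors, let $H(p,p')=\|\sqrt p-\sqrt{p'}\|_2$. This is a metric. Its square is convex in each argument and is bounded by both $\|p-p'\|_1$ and $\mathrm{KL}(p\|p')$.

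### B.1 Two lemmas on choice probabilities

**Lemma B.1 (Log-concave choice probabilities are nearly affine).** *Let $d\in\{1,2\}$ and $c_0>0$. Let $W\in\mathbb R^d$ have density at least $c_0$ on $[-\frac65,\frac65]^d$, with $\mathbb E\|W\|_\infty^2\le1/c_0$. Let $q$ map $\mathbb R^d$ to probability vectors, with every coordinate $q_a$ log-concave. Put*
$$I=\mathbb E\,\mathrm{KL}\big(q(W)\,\|\,\mathbb Eq(W)\big),\qquad \ell(x)=q(0)+\sum_{j=1}^dx_j\big(q(e_j)-q(0)\big),$$
$$h(x)=H^2(q(x),q(0)),\qquad \mathrm{err}(x)=\|q(x)-\ell(x)\|_1+h(x).$$
*Then $\sup_{[-1,1]^d}\mathrm{err}\le C_0I$ and $\mathbb E\,\mathrm{err}(W)\le C_0I$, where $C_0$ depends only on $c_0$.*

*Proof.* Write $Q=[-1,1]^d$. The constant $C_0$ may change from line to line.

*Step 1: An approximate Jensen equation.* Let $\alpha,\beta\ge0$ and $\lambda\in(0,1)$. The quantity $\lambda\alpha+(1-\lambda)\beta-\alpha^\lambda\beta^{1-\lambda}$ is nonnegative, and so is its counterpart with $\lambda$ and $1-\lambda$ exchanged. By the AM–GM inequality, their sum is at most $(\sqrt\alpha-\sqrt\beta)^2$. Log-concavity therefore gives
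$$\lambda q_a(x)+(1-\lambda)q_a(x')-q_a(\lambda x+(1-\lambda)x')\le\big(\sqrt{q_a(x)}-\sqrt{q_a(x')}\big)^2 .$$
The left-hand sides sum to zero over $a$, so their $\ell_1$ norm is twice the sum of their positive parts. Hence, for all $x,x'$,
$$\big\|q(\lambda x+(1-\lambda)x')-\lambda q(x)-(1-\lambda)q(x')\big\|_1\le2H^2(q(x),q(x')).\tag{2}$$

*Step 2: From an average to a supremum.* Let $p=\mathbb Eq(W)$ and $\bar h(x)=H^2(q(x),p)$, so that $\mathbb E\bar h(W)\le I$. Take $x\in Q$ and $w\in[-\frac15,\frac15]^d$. Put $S=\bar h(x+w)+\bar h(x-w)$ and $p'=\frac12(q(x+w)+q(x-w))$.

By (2) and the triangle inequality, $H^2(q(x),p')\le4S$. By convexity, $H^2(p',p)\le S/2$. Thus $\bar h(x)\le9S$. Averaging over $w$ gives $\bar h(x)\le18(5/2)^dI/c_0$. It follows that
$$\delta:=\sup_{x,x'\in Q}H^2(q(x),q(x'))\le C_0I,\qquad \mathbb Eh(W)\le2I+2\bar h(0)\le C_0I .$$

*Step 3: Inside $Q$.* The remainder $r=q-\ell$ vanishes at $0$ and at each $e_j$. On $Q$, it satisfies (2) with right-hand side $2\delta$. So $\|r(te_j)\|_1\le2\delta$ for $t\in[0,1]$. Since $0$ is the midpoint of $\pm te_j$, we get $\|r(te_j)\|_1\le6\delta$ for $|t|\le1$.

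If $d=2$ and $x\in Q$, then $x/2$ is the midpoint of $x_1e_1$ and $x_2e_2$, so $\|r(x/2)\|_1\le8\delta$. It is also the midpoint of $0$ and $x$. In both dimensions, we obtain $\|r(x)\|_1\le20\delta$ on $Q$.

*Step 4: Outside $Q$.* Let $t=\|x\|_\infty>1$ and $z=x/t$. For a fixed action $a$, write $(\alpha,\beta,\gamma)=(q_a(0),q_a(z),q_a(x))$, and set
$$\Delta=|\beta-\alpha|,\qquad\eta=(\sqrt\beta-\sqrt\alpha)^2,\qquad E_a=\gamma-\alpha-t(\beta-\alpha).$$

Suppose first that $t\Delta<\alpha$. Log-concavity gives $\gamma\le\alpha(\beta/\alpha)^t\le\alpha e^{t(\beta-\alpha)/\alpha}$. Since $e^s\le1+s+s^2$ for $|s|\le1$, and since $\beta\le2\alpha$, we get $E_a\le t^2\Delta^2/\alpha\le6t^2\eta$.

Suppose next that $\alpha\le t\Delta$. Then $\Delta^2\le2\eta(\alpha+\beta)\le6t\Delta\eta$, so $\Delta\le6t\eta$. Using $\gamma\le2\alpha+2(\sqrt\gamma-\sqrt\alpha)^2$, we get
$$E_a\le\alpha+t\Delta+2(\sqrt\gamma-\sqrt\alpha)^2\le12t^2\eta+2(\sqrt\gamma-\sqrt\alpha)^2 .$$

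As $\sum_aE_a=0$, the two cases give $\|E\|_1\le24t^2\delta+4h(x)$. Finally, $r(x)=E+t\,r(z)$, so $\|r(x)\|_1\le44t^2\delta+4h(x)$. Take expectations and apply Steps 2 and 3. ∎

**Lemma B.2 (Information budget).** *Let $(W_j)_{j\in J}$ be finitely many independent random vectors with log-concave densities. Let $Y=z+\sum_jT_jW_j\in\mathbb R^m$, with $z$ and the matrices $T_j$ fixed. Then $x\mapsto\Pr(\mathsf a(Y+Tx)=a)$ is log-concave for every matrix $T$ and every $a$. Moreover,*
$$\sum_{j\in J}I\big(W_j;\mathsf a(Y)\big)\le\mathrm{Ent}\big(\mathsf a(Y)\big)\le\log m,$$
*where $I(\cdot\,;\cdot)$ is mutual information and $\mathrm{Ent}$ is Shannon entropy.*

*Proof.* The probability is the integral over $(w_j)$ of a log-concave density times the indicator of a convex set in $(x,(w_j))$. Prékopa's theorem [21] states that marginals of log-concave functions are log-concave, which gives the first claim. By independence and the chain rule, the sum in the second claim is at most $I((W_j)_j;\mathsf a(Y))$. ∎

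### B.2 Proof of Theorem 3.5

An affine change of the variables $X_i$ alters only the offset and the matrix inside the maximum. The argument uses the bound $|A_{ai}|\le1$ only for the weights that define $\psi_i$. We may therefore assume that $\nu$ has mean $0$ and standard deviation $11$.

A log-concave density on $\mathbb R$ with mean $0$ and variance $1$ is at least $2^{-8}$ on $[-\frac19,\frac19]$ [22, Theorem 5.14]. So $W\sim\nu$ satisfies the assumptions of Lemma B.1 with an absolute $c_0$.

The density of $X_j$ is at least $\kappa\nu$, so we can write
$$X_j=\varepsilon_jW_j+(1-\varepsilon_j)R_j,$$
where $\varepsilon_j\sim\mathrm{Bernoulli}(\kappa)$, $W_j\sim\nu$, and all variables on the right are independent. Let $\mathcal F=\sigma((\varepsilon_j,R_j)_j)$. Let $q_i(x)$ be the conditional law of $a^*$ given $\mathcal F$ when $X_i$ is set to $x$.

By Lemma B.2, the coordinates of $q_i$ are log-concave. Lemma B.1 yields a random affine map $\tilde\ell_i$ with bounded coefficients, and a random number $I_i$, such that
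$$\int\|q_i(x)-\tilde\ell_i(x)\|_1\,\nu(x)\,\mathrm dx\le CI_i .$$

The function $q_i$ does not depend on $\varepsilon_i$, so neither does $I_i$. When $\varepsilon_i=1$, the number $I_i$ is the mutual information between $W_i$ and $a^*$ under the conditional law given $\mathcal F$. Applying Lemma B.2 with $J=\{j:\varepsilon_j=1\}$ gives
$$\kappa\sum_i\mathbb EI_i=\mathbb E\sum_i\varepsilon_iI_i\le\log m .$$

Let $A_i$ be the $i$th column of $A$. Then $\psi_i(x)=\mathbb E\langle A_i,q_i(x)\rangle$, and we set $\ell_i(x)=\mathbb E\langle A_i,\tilde\ell_i(x)\rangle$. The density of $X_i$ is at most $\nu/\kappa$, so $\mathbb E|\psi_i(X_i)-\ell_i(X_i)|\le C\kappa^{-1}\mathbb EI_i$. Summing over $i$ completes the proof. ∎

### B.3 Proof of Theorem 3.7(I)

Corollary 3.6 with $\zeta=y-f$ gives $|U_D(f)-V_D(f)|\le C\kappa^{-2}\log m$, and likewise for $g$. It remains to compare anticipated utilities. We use the rotation device of Maurey and Pisier [23].

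Since $\mathrm{BS}(f)\le\mathrm{BS}(g)$, the ratio $\lambda=(\operatorname{Var}g/\operatorname{Var}f)^{1/2}$ lies in $(0,1]$. Draw the pools $\boldsymbol f$ and $\boldsymbol g$ independently. Put $b'=b+\mu A\boldsymbol 1$ and
$$X_i^\theta=\lambda(f_i-\mu)\cos\theta+(g_i-\mu)\sin\theta,\qquad F(\theta)=\mathbb E\,\Phi(b'+A\boldsymbol X^\theta).$$
Then $F(\pi/2)=V_D(g)$. By convexity and Jensen's inequality,
$$F(0)\le\lambda V_D(f)+(1-\lambda)\Phi(b')\le V_D(f).$$

Let $\zeta_i^\theta=\partial_\theta X_i^\theta$. This variable is centered and bounded by $2$. It is uncorrelated with $X_i^\theta$, because $\lambda f_i$ and $g_i$ are independent with equal variances. Convolutions of log-concave densities are log-concave, so $X_i^\theta$ is $\kappa^2$-regular. With $a_\theta=\mathsf a(b'+A\boldsymbol X^\theta)$, Corollary 3.6 gives
$$F(\pi/2)-F(0)=\int_0^{\pi/2}\mathbb E\sum_iA_{a_\theta i}\,\zeta_i^\theta\,\mathrm d\theta\le C\kappa^{-4}\log m .\qquad∎$$

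### B.4 A Gaussian comparison without regularity

**Lemma B.3.** *Let $Z_1,\dots,Z_n\in\mathbb R^m$ be independent and centered, with $\|Z_i\|_\infty\le L$. Let $G$ be a centered Gaussian vector with the covariance of $\sum_iZ_i$. For every $b\in\mathbb R^m$,*
$$\Big|\mathbb E\,\Phi\Big(b+\sum_iZ_i\Big)-\mathbb E\,\Phi(b+G)\Big|\le CL\,\Lambda(n,m).$$

*Proof.* By scaling, assume $L=1$. Consider the following mutually independent objects:

- centered random $m\times2$ matrices $T_1,\dots,T_n$ with entries in $[-1,1]$;
- i.i.d. vectors $\xi_i\in[-1,1]^2$ with $\mathbb E\xi_i\xi_i^\top=\frac12\mathrm{Id}$, not necessarily centered;
- i.i.d. vectors $W_i$, uniform on $[-\sqrt{3/2},\sqrt{3/2}]^2$.

The $W_i$ also have second moment matrix $\frac12\mathrm{Id}$, and they satisfy the assumptions of Lemma B.1. Steps 1–4 prove that
$$\Big|\mathbb E\,\Phi\Big(b+\sum_iT_i\xi_i\Big)-\mathbb E\,\Phi\Big(b+\sum_iT_iW_i\Big)\Big|\le C\Lambda(n,m).\tag{3}$$

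*Step 1: Interpolation.* Add to $b$ an independent vector $\omega$, uniform on $[0,1]^m$. This changes each expectation by at most one. For independent $\varepsilon_j\sim\mathrm{Bernoulli}(s)$, put
$$Y=b+\omega+\sum_jT_j\big(\varepsilon_jW_j+(1-\varepsilon_j)\xi_j\big),\qquad F(s)=\mathbb E\,\Phi(Y).$$
We must bound $|F(1)-F(0)|$.

Let $Y_{-i}$ omit the $i$th summand, and let $\mathcal F=\sigma(\omega,(T_j,\varepsilon_j,\xi_j)_j)$. Define $\varphi_i(x)=\mathbb E[\Phi(Y_{-i}+T_ix)\mid\mathcal F]$, and let $q_i(x)$ be the conditional law of $\mathsf a(Y_{-i}+T_ix)$. The triple $(\varphi_i,q_i,T_i)$ is independent of $(\varepsilon_i,\xi_i,W_i)$. Differentiating the polynomial $F$ gives
$$F'(s)=\sum_i\mathbb E[\varphi_i(W_i)-\varphi_i(\xi_i)].$$
In particular, $|F'(s)|\le5n$.

*Step 2: Cancellation of two orders.* Apply Lemma B.1 to $q_i$, obtaining $I_i$, $\ell_i$, $h_i$ and $\mathrm{err}_i$. We have
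$$\varphi_i(x)-\varphi_i(0)=\int_0^1\langle q_i(tx),T_ix\rangle\,\mathrm dt .$$
By (2), the vector $\int_0^1q_i(tx)\,\mathrm dt$ is within $2h_i(x)$ of $\frac12(q_i(0)+q_i(x))$ in $\ell_1$. Hence, for $\|x\|_\infty\le\sqrt{3/2}$,
$$\Big|\varphi_i(x)-\varphi_i(0)-\langle q_i(0),T_ix\rangle-\tfrac12\langle\ell_i(x)-\ell_i(0),T_ix\rangle\Big|\le5\,\mathrm{err}_i(x).$$

Substitute $x=W_i$ and $x=\xi_i$. The linear term has mean zero in both cases, since $T_i$ is centered and independent of $(q_i(0),\xi_i,W_i)$. The quadratic term has the same mean in both cases, since the second moments agree. Therefore $|F'(s)|\le C\sum_i\mathbb EI_i$.

As in Appendix B.2, Lemma B.2 gives $s\sum_i\mathbb EI_i=\mathbb E\sum_i\varepsilon_iI_i\le\mathrm{Ent}(\mathsf a(Y)\mid\mathcal F)$. Thus
$$|F'(s)|\le\frac Cs\,\mathrm{Ent}(\mathsf a(Y)\mid\mathcal F).\tag{4}$$

*Step 3: A bound that depends on $n$.* By Step 1 and (4), $|F'(s)|\le C\min\{n,s^{-1}\log m\}$. Integration gives
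$$|F(1)-F(0)|\le C\log m\,\log(e+n/\log m).$$

*Step 4: A bound that does not depend on $n$.* The vector $Y^\circ=b+\omega+\sum_j(1-\varepsilon_j)T_j\xi_j$ is $\mathcal F$-measurable. If $\mathsf a(Y)\ne\mathsf a(Y^\circ)$, then some pair $a\neq a'$ satisfies $|\Delta|\le|R|$, where
$$\Delta=Y^\circ_a-Y^\circ_{a'},\qquad R=(Y-Y^\circ)_a-(Y-Y^\circ)_{a'} .$$

Fix a pair $a\ne a'$. Let $\sigma_j^2$ be the variance of $(T_j\xi_j)_a-(T_j\xi_j)_{a'}$, which is unchanged if $\xi_j$ is replaced by $W_j$. Put
$$\sigma^2=\sum_j\sigma_j^2,\qquad\tau_1^2=\sum_j\varepsilon_j\sigma_j^2,\qquad\tau_0^2=\sigma^2-\tau_1^2 .$$
Condition on $(\varepsilon_j)_j$. Then $\Delta$ and $R$ are independent, and $\mathbb E|R|\le\tau_1$. Up to a constant, $\Delta=\omega_a-\omega_{a'}+S$, where $S$ has variance $\tau_0^2$ and is a sum of independent centered terms bounded by $4$.

By the Berry–Esseen theorem, $S$ lies in any unit interval with probability at most $C/\tau_0$. Convolution with $\omega_a$ shows that $\Delta$ has a density bounded by $\min\{1,C/\tau_0\}$. So the conditional probability of $|\Delta|\le|R|$ is zero if $\tau_1=0$. Otherwise it is at most $\min\{1,C\tau_1/\tau_0\}\le C\tau_1/\sigma$.

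Since $\mathbb E\tau_1\le\sigma\sqrt s$, a union bound gives $p:=\Pr(\mathsf a(Y)\ne\mathsf a(Y^\circ))\le Cm^2\sqrt s$. The binary entropy of $p$ is at most $2\sqrt p$, so Fano's inequality yields
$$\mathrm{Ent}(\mathsf a(Y)\mid\mathcal F)\le2\sqrt p+p\log m\le C\min\{1,ms^{1/4}\}\log m .$$
Integrating (4) gives $|F(1)-F(0)|\le C(1+\log m)\log m$. Together with Step 3, this proves (3).

*Step 5: Doubling.* Let the columns of $T_i$ be $Z_i$ and an independent copy $Z_i'$. If $\xi_i$ is uniform on $\{e_1,e_2\}$, then $T_i\xi_i$ has the law of $Z_i$. If $\xi_i$ is uniform on $\{\pm2^{-1/2}\}^2$, then $\sum_iT_i\xi_i$ is a sum of $2n$ independent centered vectors, each bounded by $2^{-1/2}$, with the original total covariance. By (3), passing from the first sum to the second changes the expected maximum by at most $C\Lambda(n,m)$.

Iterate this operation. Since $\Lambda(2^jn,m)\le(1+j)\Lambda(n,m)$, the total change is at most
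$$C\sum_{j\ge0}2^{-j/2}\Lambda(2^jn,m)\le C\Lambda(n,m).$$
The sums converge in law to $G$ by Lindeberg's central limit theorem. Their second moments are constant and $\Phi$ is Lipschitz, so the expected maxima converge as well. ∎

### B.5 Proof of Theorem 3.7(II) and (III)

Let $\boldsymbol N$ be a standard Gaussian vector in $\mathbb R^n$. With $b'=b+\mu A\boldsymbol1$, put $\Gamma(\sigma)=\mathbb E\,\Phi(b'+\sigma A\boldsymbol N)$. This function is even and convex, hence nondecreasing for $\sigma\ge0$. Its Lipschitz constant is at most $\mathbb E\,\Phi(A\boldsymbol N)\le\sqrt{2n\log m}$.

Write $\sigma_f^2=\operatorname{Var}f$. Lemma B.3 gives $|V_D(f)-\Gamma(\sigma_f)|\le C\Lambda$, and likewise for $g$. Since $\sigma_f\ge\sigma_g$, we obtain
$$V_D(g)-V_D(f)\le C\Lambda .$$
Calibrated models have $U_D=V_D$, which proves (II).

For (III), let $\Psi(t)=\mathbb E\max_au(a,\boldsymbol f+t(\boldsymbol y-\boldsymbol f))$ for $|t|\le1$. Choosing the action $a^*(\boldsymbol f)$ shows that
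$$\Psi(t)\ge\Psi(0)+t\big(U_D(f)-V_D(f)\big).$$
By linear calibration, $f+t(y-f)$ has mean $\mu$ and variance $\sigma_f^2+t^2\mathrm{BS}(f)$. Its standard deviation is thus at most $\sigma_f+t^2/(2\sqrt v)$. Put $S=\sqrt{(n\log m)/v}$. Lemma B.3 and the Lipschitz bound give $\Psi(t)-\Psi(0)\le C\Lambda+t^2S$. Using both signs of $t$,
$$|U_D(f)-V_D(f)|\le C\Lambda/t+tS\qquad\text{for }0<t\le1 .$$
The choice $t=\min\{1,\sqrt{\Lambda/S}\}$ bounds this by $C(\Lambda+\sqrt{\Lambda S})$. The same bound holds for $g$, and (III) follows. ∎

### B.6 Proof of Proposition 3.10

*Upper bound.* Let $u_0=\max_au(a,\mu\boldsymbol 1)$. Jensen's inequality gives $V_D(f)\ge u_0$. By Hoeffding's lemma and the sub-Gaussian maximal inequality,
$$U_D(g)\le u_0+\mathbb E\,\Phi\big(A(\boldsymbol y-\mu\boldsymbol1)\big)\le u_0+\sqrt{\tfrac12n\log m},$$
$$U_D(f)\ge V_D(f)-\mathbb E\,\Phi\big(A(\boldsymbol f-\boldsymbol y)\big)\ge u_0-\sqrt{2n\log m}.$$

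*Lower bound.* Consider a bundle of $N$ instances that pays $\sum_{i\le N}(y_i-\mu)$ if bought and $0$ otherwise. Its utility under $f$ is
$$v_N(f)=\mathbb E\Big[\sum_{i\le N}(y_i-\mu)\,\boldsymbol 1\Big\{\sum_{i\le N}(f_i-\mu)>0\Big\}\Big].$$
Linear calibration gives $\operatorname{Cov}(y,f)=\sigma_f^2$. If $\sigma_f>0$, the bivariate central limit theorem and uniform integrability give $v_N(f)/\sqrt N\to\sigma_f/\sqrt{2\pi}$. If $\sigma_f=0$, this holds trivially. Since $\sigma_g>\sigma_f$, there are $c_1>0$ and an integer $n_0\ge1$ with $v_N(g)-v_N(f)\ge c_1\sqrt N$ for all $N\ge n_0$.

Take $k=\min\{\lfloor\log_2m\rfloor,\lfloor n/n_0\rfloor\}$ disjoint bundles of size $N=\lfloor n/k\rfloor\ge n_0$. The actions are the $2^k\le m$ subsets of bundles, indexed as binary numbers so that tied bundles are not bought. The utility gap is at least $c_1k\sqrt N\ge c_1\sqrt{nk/2}$. Finally, $m\le2^n$ implies $k\ge(\log_2m)/(2n_0)$. ∎

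### B.7 Proofs of Propositions 3.12 and 3.13

Any law on $[0,1]$ defines a calibrated binary model through $y\mid f\sim\mathrm{Bernoulli}(f)$. If a metric respects the Brier order, then models with equal metric values have equal variances.

*Proposition 3.12(a).* The PWU of [1] integrates the loss $y(1-c)\boldsymbol1_{f\le c}+(1-y)c\boldsymbol1_{f>c}$ against $\pi$. On calibrated models it equals $\mathbb E\,G_\pi(f)$, where
$$G_\pi(x)=\int\big(\min\{x,c\}-xc\big)\,\pi(\mathrm dc).$$
The integrand lies between $0$ and $c(1-c)$. So $G_\pi$ is continuous, and $G_\pi''=-\pi$ in the sense of distributions.

Suppose that the metric respects the Brier order on $\mathcal C_0$. Let $w$ be a bounded function orthogonal to $1$, $x$ and $G_\pi$, scaled so that $|w|\le\frac12$. The densities $1$ and $1+w$ define models in $\mathcal C_0$ with equal metric values. Hence $w$ is also orthogonal to $x^2$.

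A linear functional that vanishes on the common kernel of finitely many others lies in their span. Thus $x^2\in\operatorname{span}\{1,x,G_\pi\}$. It follows that $G_\pi$ is a polynomial of degree two, so $\pi$ is a positive multiple of Lebesgue measure. The priors of the NLL and accuracy are $\mathrm dc/(c(1-c))$ and $2\delta_{1/2}$ [1], which are not of this form.

*Proposition 3.12(b).* On $\mathcal C_0$, each of these metrics is an affine functional of the quantile function $Q$ of $f$:

- the precision of the top fraction $\alpha$ is $\alpha^{-1}\int_{1-\alpha}^1Q(t)\,\mathrm dt$;
- the AUROC is $4\int_0^1tQ(t)\,\mathrm dt-\frac12$;
- the ECE is zero.

Choose a smooth $w\ne0$ with compact support in $(0,1)$, with $\int w=0$, and in the kernel of the linear part of the metric. For small $|s|$, the quantile functions $t+sw(t)$ define models in $\mathcal C_0$ with a common metric value. Their variance is strictly convex in $s$, and hence not constant. ∎

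*Proposition 3.13.* Let $f$ and $g$ be the calibrated models with densities $1$ and $1+P/2$, where $P$ is the polynomial from Remark 3.8. Both lie in $\mathcal C_0$. The function
$$\Delta(c)=\mathbb E(f-c)_+-\mathbb E(g-c)_+$$
has integral $\frac12(\mathbb Ef^2-\mathbb Eg^2)=0$ over $[0,1]$, and $\Delta''=-P/2$ is not identically zero. So $\Delta$ takes both signs.

Consider accepting or rejecting each of $k=\lfloor\log_2m\rfloor\le n$ instances, with payoff $y_i-c$ for acceptance. This decision has at most $m$ actions, and $U_D(f)-U_D(g)=k\Delta(c)$. Whichever model $M$ selects, one of two fixed values of $c$ makes it lose at least a fixed multiple of $k$. ∎

### B.8 Proof of Theorem 4.1

Write $\mu=\mathbb Ey$. For calibrated models, $\mathbf B(f)\preceq\mathbf B(g)$ is equivalent to $\operatorname{Cov}f\succeq\operatorname{Cov}g$. Given $\boldsymbol f$, the labels are independent with laws $f_i$. Hence $U_D(f)=\mathbb E\max_a\bar u_a(\boldsymbol f)$, where $\bar u_a(\boldsymbol p)$ is the mean of $u(a,\cdot)$ under $p_1\otimes\dots\otimes p_n$.

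**(I).** The vectors $Z_i=(\langle A_{ai},f_i-\mu\rangle)_a$ are independent and centered. Bounded differences give $\|Z_i\|_\infty\le1$. The covariance of their sum dominates the corresponding covariance for $g$. So the Gaussian vector associated with $f$ has the law of the one associated with $g$ plus an independent centered Gaussian vector. Jensen's inequality and two applications of Lemma B.3 prove the claim.

**(II).** We follow [14]. For $t>0$, the function $\Phi_t(z)=t^{-1}\log\sum_ae^{tz_a}$ is convex and satisfies $\Phi\le\Phi_t\le\Phi+t^{-1}\log m$. Draw the two pools independently, and replace $g_i$ by $f_i$ one index at a time.

With the other coordinates fixed, $\bar u_a(p)=c_a+\langle w_a,p-\mu\rangle$ is affine in the $i$th prediction $p$, and $|\langle w_a,p-\mu\rangle|\le1$. Thus $S(p)=\Phi_t(\bar u(p))$ is convex. The third derivative of $s\mapsto S(\mu+s(p-\mu))$ is $t^2$ times the third central moment of a variable in $[-1,1]$, so its absolute value is at most $2t^2$. Taylor expansion at $\mu$ gives
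$$\mathbb ES(f_i)-\mathbb ES(g_i)\ge\tfrac12\operatorname{tr}\big(\nabla^2S(\mu)(\operatorname{Cov}f-\operatorname{Cov}g)\big)-\tfrac23t^2\ge-\tfrac23t^2 .$$
Summing over $i$ yields $U_D(g)-U_D(f)\le t^{-1}\log m+\frac23nt^2$. Take $t=((\log m)/n)^{1/3}$.

**(III).** There is a vector $w$ with $w^\top\mathbf B(f)w>w^\top\mathbf B(g)w$. Both matrices annihilate $\boldsymbol1$, so we may shift and scale $w$ into $[0,1]^K$. Then $\langle w,f\rangle$ and $\langle w,g\rangle$ are calibrated models for the scalar label $\langle w,y\rangle$, and the second has a strictly smaller BS. Proposition 3.10 supplies the required decision, which is additive with bounded differences in the original labels. ∎
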